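# A Short Proof of the Progress Bounds for Piecewise Working Set Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Johnson and Guestrin's per-iteration guarantees for the PW-BLITZ working set algorithm, with the original constants. The setting is a strongly convex objective with exactly solved subproblems. We make explicit a subdifferential sum rule that the guarantees need and that holds automatically when the substituted pieces are linear. The known analysis passes through a Euclidean bound on the suboptimality gap. We bypass that bound by observing that the backtracked point's displacement from the center of the working region is a scaled average of two vectors that strong convexity already controls. The argument expands no squares and works in every norm on $\mathbb R^n$, whereas the bypassed bound fails in the maximum norm. For the Euclidean norm, we also recover that bound and the associated screening test.

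## 1 Introduction

A working set algorithm solves a large convex problem through a sequence of cheaper models. Its analysis must explain how much progress follows from making a model exact on a given region.

Johnson and Guestrin [1] answered this question for strongly convex objectives with piecewise terms, extending their work on constrained problems [2]. Their main convergence theorem concerns a model that is exact on a suitably centered ball of radius $\tau$. It states that one iteration takes the suboptimality gap from $\Delta$ to at most
$$\Delta+\tfrac\gamma2\tau^2-\tfrac32(\gamma\tau^2\Delta^2)^{1/3},$$
where $\gamma$ is the strong convexity parameter. A companion theorem covers two other centers. The analysis rests on a three-term Euclidean inequality [1, Lemma 3.1], and their later treatment [3] uses an inequality of the same form. We know of no other published route to these bounds.

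This note proves both convergence theorems without that inequality. Strong convexity charges the gap for the distances from the new model's minimizer to the two old iterates. Convexity of the squared norm converts this charge into the radius $\tau$, and the arithmetic–geometric mean (AM–GM) inequality removes the step size. The regularity condition (Q) of §2 is the only hypothesis we state that the main text of [1] does not, and we show that the theorems are false without some such condition.

The proofs are self-contained apart from the classical sum rule for subdifferentials. The proof of the main theorem is in Appendices B and C. Appendix A checks that the algorithm meets its hypotheses.

## 2 Piecewise optimization framework

Fix any norm on $\mathbb R^n$ and a constant $\gamma>0$, and write $q(v):=\frac\gamma2\|v\|^2$. The function $q$ is convex. A function $g$ is *$\gamma$-strongly convex* if, for all $u,v$ and $s\in(0,1)$,
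$$g(su+(1-s)v)\le s\,g(u)+(1-s)\,g(v)-s(1-s)\,q(u-v).\tag{1}$$
If $v$ minimizes $g$, the left side is at least $g(v)$. Rearranging, dividing by $s$ and letting $s\to0$ gives
$$g(u)\ge g(v)+q(u-v).\tag{2}$$

As in [1], the problem is
$$\underset{w\in\mathbb R^n}{\text{minimize}}\quad f(w):=\psi(w)+\sum_{i=1}^m\phi_i(w).\tag{P}$$
Here $\psi$ is $\gamma$-strongly convex. Each $\phi_i$ is convex and equals a convex subfunction $\phi_i^k$ on the $k$th cell $\mathcal X_i^k$ of a finite partition of $\mathbb R^n$. Functions are lower semicontinuous and may take the value $+\infty$.

**The algorithm** PW-BLITZ [1, Algorithm 1] maintains a model $f'_t=\psi+\sum_i\phi'_{i,t}$, its minimizer $x_t$, and a point $y_t\in\operatorname{dom}f$. Initially, $\phi'_{i,0}$ is an affine minorant of $\phi_i$ that is exact at $y_0$. Iteration $t$ has three stages.

1. Choose $\beta_t\in[0,\frac12]$ and $\tau_t>\beta_td_t$, where $d_t:=\|x_{t-1}-y_{t-1}\|$. Let $\mathcal S_t$ be the closed ball with radius $\tau_t$ and center $c_t:=y_{t-1}+\beta_t(x_{t-1}-y_{t-1})$.
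2. For each $i$, let $\mathcal X_i^k$ be the cell containing $y_{t-1}$. Set $\phi'_{i,t}:=\phi_i^k$ if C1–C3 hold, and $\phi'_{i,t}:=\phi_i$ otherwise.
   - C1. $\mathcal S_t\subseteq\mathcal X_i^k$.
   - C2. $\phi_i^k\le\phi_i$.
   - C3. $\phi_i^k\ge\phi'_{i,t-1}(x_{t-1})+\langle g_i,\,\cdot-x_{t-1}\rangle$ for every $g_i\in\partial\phi'_{i,t-1}(x_{t-1})$.
3. Let $x_t$ minimize $f'_t$, and let $y_t$ minimize $f$ on the segment $(y_{t-1},x_t]$.

The suboptimality gap is $\Delta_t:=f(y_t)-f'_t(x_t)$. We also define
$$\theta_t:=\max\{\theta\in(0,1]:\ y_{t-1}+\theta(x_t-y_{t-1})\in\mathcal S_t\}.$$

**Regularity** Condition C3 presupposes that the optimality of $x_{t-1}$ can be expressed through subgradients of individual terms. Let $I$ be the set of indices that pass C1–C3, and put $h:=\psi+\sum_{i\notin I}\phi'_{i,t-1}$. We require
$$0\in\partial h(x_{t-1})+\sum_{i\in I}\partial\phi'_{i,t-1}(x_{t-1}).\tag{Q}$$
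This holds whenever the usual sum rule holds for $f'_{t-1}$. It is automatic if the substituted subfunctions are real-valued, and in particular if they are linear (Appendix A). It cannot simply be omitted (Appendix F).

Following [1], we describe one iteration through three requirements. Let $f_0$ and $f'$ be $\gamma$-strongly convex with minimizers $x$ and $x'$. Let $y\in\operatorname{dom}f$, and let $\mathcal S$ be closed.

- R1. $y\in\operatorname{int}\mathcal S$, and $f'=f$ on $\mathcal S$.
- R2. $f'\le f$.
- R3. $f_0\le f'$.

**Proposition 2.1** (Iterations meet the requirements; proof in Appendix A). *Assume (Q) at iteration $t$. Then R1–R3 hold with $(x,y,f',\mathcal S)=(x_{t-1},y_{t-1},f'_t,\mathcal S_t)$ and some $f_0$ satisfying $f_0(x)=f'_{t-1}(x)$.*

## 3 Theoretical results

### 3.1 A bound involving two distances

Under R1–R3, let $\theta$ be the largest number in $(0,1]$ for which $y':=y+\theta(x'-y)$ lies in $\mathcal S$. The old and new gaps are
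$$\Delta:=f(y)-f_0(x)\ge0,\qquad \Delta':=f(y')-f'(x').$$

**Lemma 3.1** (Two distances; proof in Appendix B). *In any norm, R1–R3 imply*
$$\Delta'\le(1-\theta)\big[\Delta-q(x'-x)-\theta\,q(x'-y)\big].\tag{3}$$

The lemma is one use of (1) followed by one use of (2). We keep the two distances as they are, since every choice of center can be handled directly from them.

### 3.2 Progress of the working set algorithm

For the Euclidean norm, the next two statements are Theorems 3.2 and 3.3 of [1].

**Theorem 3.2** (Matched center; proof in Appendix C). *In any norm, assume (Q) at iteration $t$ and suppose $\beta_t=\theta_t/(1+\theta_t)$. Then*
$$\Delta_t\le\Delta_{t-1}+\tfrac\gamma2\tau_t^2-\tfrac32\big(\gamma\tau_t^2\Delta_{t-1}^2\big)^{1/3}.$$

**Theorem 3.3** (Extreme centers; proof in Appendix D). *In any norm, assume (Q) at iteration $t$. If $\beta_t=0$, then*
$$\Delta_t\le\Delta_{t-1}+\tfrac\gamma2\tau_t^2-\big(2\gamma\tau_t^2\Delta_{t-1}\big)^{1/2}.$$
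*If $\beta_t=\frac12$, then*
$$\Delta_t\le\Delta_{t-1}+\tfrac\gamma2\big(\tau_t-\tfrac12d_t\big)^2-\tfrac32\Big(\gamma\big(\tau_t-\tfrac12d_t\big)^2\Delta_{t-1}^2\Big)^{1/3}.$$

The reason behind Theorem 3.2 is that (3) weights $x'-x$ and $x'-y$ in the ratio $1:\theta$. For the matched center, $(y'-c_t)/\theta$ is exactly their average in that ratio.

**Relation to earlier analyses** The algorithm, the requirements R1–R3 and the Euclidean theorems are due to Johnson and Guestrin. The two estimates in Lemma 3.1 are standard. As we recall, their argument also starts from these estimates, and we claim no novelty for them. Our contribution is the direct passage from (3) to the theorems.

### 3.3 Euclidean consequences

For completeness, we also prove the general lemma and the screening theorem of [1]. Neither is used above.

**Corollary 3.4** ([1, Lemma 3.1]; proof in Appendix E). *For the Euclidean norm, assume R1–R3 and put $c:=(\theta x+y)/(1+\theta)$. Then*
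$$\Delta'\le(1-\theta)\Big[\Delta-\frac{1+\theta}{\theta^2}\min_{z\notin\operatorname{int}\mathcal S}q(z-c)-\frac{\theta}{1+\theta}\,q(x-y)\Big],\tag{4}$$
*where the right side is read as $0$ when $\theta=1$.*

**Theorem 3.5** ([1, Theorem 3.4]; proof in Appendix E). *For the Euclidean norm, let $x$ minimize a $\gamma$-strongly convex function $f_0\le f$. Take any $y$ and put $\Delta:=f(y)-f_0(x)$. The minimizer $x^\star$ of $f$ satisfies*
$$\Big\|x^\star-\frac{x+y}2\Big\|^2\le\frac\Delta\gamma-\frac14\|x-y\|^2.$$
*If this ball lies in $\operatorname{int}\mathcal X_i^k$, then replacing $\phi_i$ by $\phi_i^k$ leaves the minimizer of (P) unchanged.*

**Relation to safe balls** Our proof of Theorem 3.5 adds two growth inequalities. This device is known: Tran, Elvira, Dang and Herzet [4] use it, in Fenchel–Young form, to derive their RYU ball.

## 4 Comparing the two arguments

The route through (4) first requires an exact rearrangement of Euclidean squared distances. One then locates the ball relative to the unknown point $c$ and takes the worst case over the remaining unknowns. When $\beta_t=0$, these include both $\theta$ and $d_t$.

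The direct route needs one elementary fact in each case, followed by AM–GM.

| Center | Fact used in (3) |
|---|---|
| $\beta_t=\theta/(1+\theta)$ | $(y'-c_t)/\theta$ is an average of $x'-x$ and $x'-y$ |
| $\beta_t=0$ | $y'-c_t=\theta(x'-y)$ |
| $\beta_t=\frac12$ | the segment $[x,y]$ lies within $d_t/2$ of $c_t$ |

In the Euclidean norm, the last term of (4) measures the slack in our use of convexity. Computing that slack is unnecessary, and it is what ties (4) to Euclidean geometry.

Indeed, (4) is false in the maximum norm on $\mathbb R^2$. Take $\gamma=2$ and $f_0(w)=w_1^2+w_2^2$. Let $f=f'$ equal $1+(1-s)^2$ at $(s,1-s)$ for $s\in[0,1]$, and $+\infty$ elsewhere. Both functions are $2$-strongly convex in this norm, and $f_0\le f'$. Their minimizers are $x=(0,0)$ and $x'=(1,0)$.

Let $y=(0,1)$, and let $\mathcal S$ be the ball of radius $\frac12$ about $(0,\frac23)$. Then $\theta=\frac12$, $c=(0,\frac23)$, $\Delta=2$ and $\Delta'=\frac14$. The right side of (4) is only $\frac12(2-\frac32-\frac13)=\frac1{12}$. Our proof therefore works in a setting where the central lemma of the earlier analysis fails.

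This comparison is with the lemmas and proof structure given in the main texts of [1, 3]. We did not have their appendices for a line-by-line comparison.

## 5 Discussion

The progress bounds of PW-BLITZ follow from strong convexity, convexity of the squared norm, and AM–GM. The argument also explains the matched center: it makes the weights in a convex combination agree with the weights that strong convexity supplies. We have not treated the inexact subproblem solutions considered in [1, 3].

## A Proof of Proposition 2.1

Since $\|y-c_t\|=\beta_td_t<\tau_t$, condition C1 gives R1. By C2 and the initialization, every model term at every iteration is at most the corresponding $\phi_i$. This gives R2.

Choose $g_i$ for $i\in I$ as in (Q), and set
$$f_0:=h+\sum_{i\in I}\big[\phi'_{i,t-1}(x)+\langle g_i,\,\cdot-x\rangle\big].$$
This function is $\gamma$-strongly convex, is minimized at $x$, and satisfies $f_0(x)=f'_{t-1}(x)$. Requirement R3 holds term by term: use C3 for $i\in I$, and $\phi'_{i,t-1}\le\phi_i=\phi'_{i,t}$ for $i\notin I$. ∎

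**When (Q) is automatic** The sum rule [5, Theorem 23.8] states that the subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials, provided the relative interiors of their domains have a common point.

Suppose the substituted subfunctions are real-valued. For $i\in I$ we then have $\phi'_{i,t-1}\le\phi_i=\phi_i^k<\infty$ on $\mathcal S_t$. The open set $\operatorname{int}\mathcal S_t$ contains $y\in\operatorname{dom}h$, so it meets the relative interior of $\operatorname{dom}h$. The sum rule applies, and $0\in\partial f'_{t-1}(x)$ becomes (Q).

## B Proof of Lemma 3.1

By R1 and (1),
$$\Delta'=f'(y')-f'(x')\le(1-\theta)\big[f(y)-f'(x')-\theta\,q(x'-y)\big].$$
By R3 and (2), $f'(x')\ge f_0(x')\ge f_0(x)+q(x'-x)$. Substituting gives (3). ∎

## C Proof of Theorem 3.2

Apply Lemma 3.1 through Proposition 2.1, so that $\Delta=\Delta_{t-1}$ and $\theta=\theta_t$. The line search gives $\Delta_t\le\Delta'$. With $r:=\frac\gamma2\tau_t^2$, we claim that
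$$\Delta_t\le(1-\theta)\Big[\Delta-\frac{(1+\theta)r}{\theta^2}\Big]=\Delta+r-\Big(\theta\Delta+\frac r{\theta^2}\Big).\tag{5}$$
If $\theta=1$, this is (3). Otherwise $y'$ lies on the boundary of $\mathcal S_t$, so $q(y'-c_t)=r$. Since $y'-y=\theta(x'-y)$ and $c_t-y=\frac\theta{1+\theta}(x-y)$, we have
$$\frac{y'-c_t}{\theta}=\frac{(x'-x)+\theta(x'-y)}{1+\theta}.\tag{6}$$
Convexity of $q$ gives $q(x'-x)+\theta\,q(x'-y)\ge(1+\theta)r/\theta^2$, and (5) follows from (3). Finally, by AM–GM,
$$\frac{\theta\Delta}2+\frac{\theta\Delta}2+\frac r{\theta^2}\ge3\Big(\frac{r\Delta^2}4\Big)^{1/3}=\tfrac32\big(\gamma\tau_t^2\Delta^2\big)^{1/3}.\qquad∎$$

## D Proof of Theorem 3.3

We keep the notation of Appendix C.

**Case $\beta_t=0$** If $\theta<1$, then $\theta\|x'-y\|=\|y'-c_t\|=\tau_t$. Dropping $q(x'-x)$ from (3) gives
$$\Delta_t\le(1-\theta)\Big(\Delta-\frac r\theta\Big)=\Delta+r-\Big(\theta\Delta+\frac r\theta\Big).$$
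This also holds for $\theta=1$, by (3). By AM–GM, $\theta\Delta+r/\theta\ge2\sqrt{r\Delta}=(2\gamma\tau_t^2\Delta)^{1/2}$.

**Case $\beta_t=\frac12$** Put $\rho:=\tau_t-\frac12d_t>0$. If $\theta<1$, the triangle inequality shows that $y'$ is at distance at least $\rho$ from every point of $[x,y]$. Now
$$\theta(x'-y)=y'-y,\qquad\theta(x'-x)=y'-\big(y+\theta(x-y)\big),$$
so both $x'-y$ and $x'-x$ have norm at least $\rho/\theta$. Thus (3) gives (5) with $r=\frac\gamma2\rho^2$, as it also does when $\theta=1$. The last line of Appendix C, with $\rho$ in place of $\tau_t$, finishes the proof. ∎

## E Proofs of Corollary 3.4 and Theorem 3.5

For the Euclidean norm and any $\theta>0$,
$$q(u)+\theta\,q(v)=(1+\theta)\,q\Big(\frac{u+\theta v}{1+\theta}\Big)+\frac\theta{1+\theta}\,q(u-v).\tag{7}$$

**Corollary 3.4** The case $\theta=1$ is (3). Otherwise $y'\notin\operatorname{int}\mathcal S$. Apply (7) with $u=x'-x$ and $v=x'-y$. By (6), their weighted average is $(y'-c)/\theta$. Substituting into (3) gives (4). ∎

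**Theorem 3.5** By (2),
$$f(y)\ge f(x^\star)+q(x^\star-y),\qquad f(x^\star)\ge f_0(x^\star)\ge f_0(x)+q(x^\star-x).$$
Adding these and using (7) with $\theta=1$ gives
$$\Delta\ge\gamma\Big\|x^\star-\frac{x+y}2\Big\|^2+\frac\gamma4\|x-y\|^2.$$
If the resulting ball lies in $\operatorname{int}\mathcal X_i^k$, the modified objective agrees with $f$ near $x^\star$. So $x^\star$ is a local minimizer of that strongly convex function, and hence its unique global minimizer. ∎

## F A regularity condition is necessary

Let $\iota$ denote the $0/{+\infty}$ indicator. In Euclidean $\mathbb R^3$, take
$$\psi=\|w\|^2+\iota\{w_3=0\},\qquad\phi_1=\iota\{w_3\ge(2-w_1)_+^2\},\qquad\phi_2=\iota\{w_2\ge1\}.$$
Give $\phi_1$ the subfunction $\iota\{w_3\ge0\}$ on the cell $\{w_1\ge2\}$, and give $\phi_2$ the subfunction $0$ on the cell $\{w_2\ge1\}$. On the complementary cells, use $\phi_1$ and $\phi_2$ themselves. Start from $y_0=(3,3,0)$ with $\phi'_{i,0}=0$.

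With $\beta_1=0$ and $\tau_1=\frac32$, only $\phi_2$ is substituted. This gives $x_1=(2,0,0)$, $y_1=(\frac73,1,0)$ and $\Delta_1=\frac{22}9$.

Now let $\mathcal S_2$ be any sufficiently small admissible ball containing $y_1$. Since $\partial\phi_1(x_1)=\{(0,0,-s):s\ge0\}$, the term $\phi_1$ passes C1–C3, while $\phi_2$ fails C1. Condition (Q) fails. We obtain $x_2=(0,1,0)$, $y_2=(2,1,0)$ and $\Delta_2=4>\Delta_1$, which violates the bound for $\beta_2=0$.

The matched bound fails too. Choose a small $\theta>0$, and set $\beta_2=\theta/(1+\theta)$ and $\tau_2=\beta_2\|(x_2-x_1)+\theta(x_2-y_1)\|$. This radius is admissible because $\|x_2-x_1\|>d_2$, and (6) gives $\theta_2=\theta$. The claimed bound is then at most $\frac{22}9+\tau_2^2<4$.
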